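# Universal Targets for BOSS: Talagrand's Inequality in Every Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidirectional One-Shot Synthesis (BOSS) asks for an input that resembles a reference datum and makes a classifier return a desired probability vector. The problem is hard in the worst case. We ask whether some of its instances are feasible no matter how the classifier is built. We prove that every continuous $M$-class classifier on independent pixels has a *universal target*: one output vector that can be reproduced **exactly** from most references, at Talagrand convex distance $O(\sqrt M)$. The bound does not depend on the number of pixels, their distributions, or the regularity of the classifier, and its order is optimal. It extends Talagrand's convex distance inequality from sets to fibers of maps, as Gromov's waist theorem extends Gaussian isoperimetry. On $N$ pixels it gives distortion $O(\sqrt{M/N})$ in mean square error and in structural dissimilarity. The same rate follows for dependent pixels, including Ising images at every temperature above the critical one.

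## 1. Introduction

Most adversarial attacks aim only to change a label. Alkhouri, Velasquez and Atia [1] ask for more. In their BOSS problem, the synthesized input must stay close to a reference $\mathbf x_{\rm d}$, in a distance chosen by the user, while the whole output of the classifier matches a probability mass function (PMF) $p_{\rm d}$. They give a reduction from CLIQUE and a generative heuristic that works well in experiments. This leaves a question about feasibility. *Does every classifier have an output PMF that can be synthesized exactly from most references, and can the same PMF serve for every choice of distance?*

For labels, concentration of measure makes adversarial examples unavoidable [2, 3, 4]. For independent pixels, Talagrand's inequality [5] shows that a set of constant probability is close to most points in all weighted Hamming distances at once. This does not answer our question. The inputs with a given output form a *fiber* of the classifier, which may have probability zero and may miss the support of the data entirely. With two classes, one can approach the median output from both sides and use the intermediate value theorem. With three or more classes, that argument is unavailable.

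The closest earlier result is Gromov's waist theorem [6]. It states that every continuous map from Gaussian space to $\mathbb R^k$ has a fiber whose Euclidean neighborhoods are at least as large as those of a subspace of codimension $k$. Klartag [7] and Akopyan and Karasev [8] treat convex bodies and other log-concave measures. These results measure perturbations in a norm and allow every coordinate to change. Combinatorial versions [9, 10] count the cells that meet a fiber or a connected component. Shamir et al. [11] give a heuristic for reaching a given output of a piecewise linear network by changing few pixels. We know of no earlier waist inequality for the convex distance.

We make four contributions. First, we prove such an inequality for all product distributions, with an absolute constant. Second, we show that its order is optimal and that the target cannot in general be chosen by the user. Third, we prove a causal form of the Gaussian waist theorem, in which noise arrives in stages and is corrected before later stages are seen. Fourth, we derive guarantees for the distances used in [1] and for dependent pixels.

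Several ideas are borrowed. The Borsuk–Ulam argument on a binary tree is Gromov's, and we follow the presentation in [7]. Martingales that are denied a few directions at each step appear in Klartag's use of Eldan's stochastic localization [12]. Bounding the convex distance by a coupling is due to Marton [13], and online forms of concentration for sets appear in [14, 15]. The use of certificates in Section 4 goes back to [5].

## 2. Problem Formulation & Characterization

A classifier is a continuous map $p:[0,1]^N\to\Delta^M$, where $\Delta^M$ is the set of PMFs on $M\ge2$ classes. We put $k=M-1$ and regard $\Delta^M$ as a subset of $\mathbb R^k$. Every continuous map $[0,1]^N\to\mathbb R^k$ is a classifier after an affine rescaling. We write $\|\cdot\|$ for the Euclidean norm and $X$ for a random reference.

**Definition 1 (Exact BOSS).** Given $p$, a reference $\mathbf x_{\rm d}$, a PMF $p_{\rm d}$, a distance $d$ and a bound $\delta_{\rm s}$, find $\mathbf x\in[0,1]^N$ with $d(\mathbf x,\mathbf x_{\rm d})\le\delta_{\rm s}$ and $p(\mathbf x)=p_{\rm d}$.

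This is the problem of [1] with output tolerance $\delta_{\rm c}=0$. A solution is therefore valid for every output distance and tolerance.

**Definition 2 (Synthesis cost).** A vector $w\in[0,\infty)^N$ *dominates* $d$ at $\mathbf x_{\rm d}$ if $d(\mathbf x,\mathbf x_{\rm d})\le\sum_i w_i\mathbf 1\{x_i\ne x_{{\rm d},i}\}$ for all $\mathbf x$. Set
$$
\rho_w(\mathbf x_{\rm d},p_{\rm d})=\min_{\mathbf x:\,p(\mathbf x)=p_{\rm d}}\sum_i w_i\mathbf 1\{x_i\ne x_{{\rm d},i}\},
\qquad
\rho=\sup_{w\ge0,\ \|w\|=1}\rho_w ,
$$
with $\min\emptyset=\infty$.

Thus $\rho$ is Talagrand's convex distance from the reference to the fiber $p^{-1}(p_{\rm d})$. Exact BOSS is feasible with $\delta_{\rm s}=\rho\|w\|$ whenever $w$ dominates $d$, and $w$ may depend on the reference in any way.

We use two elementary facts. First, if $Y$ is any random point of the fiber, the Cauchy–Schwarz inequality gives
$$
\rho(\mathbf x_{\rm d},p_{\rm d})^2\le\sum_i\Pr(Y_i\ne x_{{\rm d},i})^2. \tag{1}
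$$
Second, $\rho_w$ is jointly lower semicontinuous, and hence so is $\rho$. Indeed, along a convergent sequence of arguments we may pass to a subsequence on which the minimizers converge and change the same set of pixels. Their limit lies in the limiting fiber and changes no other pixel.

**Theorem 1.** *Let $p$ be a classifier, and let $X\in[0,1]^N$ have independent coordinates with arbitrary distributions. There is a PMF $p_{\rm d}$ such that*
$$
\mathbb E\,\rho(X,p_{\rm d})^2\le 100^2\,k. \tag{2}
$$
*Moreover, for every $t>0$, the following holds with probability at least $1-2e^{-t^2/4}$. For all $d$ and all $w$ dominating $d$ at $X$, exact BOSS with reference $X$ and target $p_{\rm d}$ is feasible with*
$$
\delta_{\rm s}=(142\sqrt k+t)\,\|w\|. \tag{3}
$$

The proof occupies Section 3. We first show that the factor $\sqrt k$ is necessary, and that only one target may work.

**Theorem 2.** *Let $X$ be uniform on $\{0,1\}^N$.*

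*(i) If $k\le N$, there is a softmax classifier with one hidden ReLU layer such that, for every $p_{\rm d}$, the least number of pixels that a solution must move by more than $1/3$ has expectation at least $\sqrt{kN}/5$. In particular, $\mathbb E\rho(X,p_{\rm d})\ge\sqrt k/5$.*

*(ii) Let $M\ge3$ and $p^*\in\Delta^M$. Let the PMFs $p_v\neq p^*$, for $v\in\{0,1\}^N$, lie on distinct rays from $p^*$, as they do for a generic choice. There is a classifier with $p(v)=p_v$ for all $v$ such that every target other than $p^*$ requires at least $N/2$ changed pixels on average.*

*Proof.* (i) Take $k$ disjoint blocks of $n=\lfloor N/k\rfloor$ pixels. Let the $j$th logit be the sum of $(3x_i-1)_+-(3x_i-2)_+$ over block $j$, and let the last logit be $0$. An attainable $p_{\rm d}$ determines the logits $t_1,\dots,t_k$. Moving one binary pixel changes a logit by at most $1$, and has no effect unless the move exceeds $1/3$. Hence at least $\sum_j|B_j-t_j|$ such moves are needed, where $B_j$ is the binomial sum of $X$ over block $j$.

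Put $S=2B_j-n$. Symmetry and Hölder's inequality give
$$
\mathbb E|B_j-t_j|\ge\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\sqrt{n/12}.
$$
Since $n\ge N/(2k)$, the sum over blocks is at least $\sqrt{kN/24}$. For the bound on $\rho$, take $w_i=N^{-1/2}$.

(ii) Let $p(\mathbf x)=p^*+\sum_v(1-3\|\mathbf x-v\|_\infty)_+\,(p_v-p^*)$. At most one summand is nonzero at any point. Since the rays are distinct, the fiber of any $p_{\rm d}\ne p^*$ lies within $\ell_\infty$ distance $1/3$ of a single vertex $v$. A solution must then change every pixel in which $X$ differs from $v$. ∎

Part (ii) also shows that the universal target need not be an output that the classifier ever returns on the data.

## 3. Generative Approach

To prove Theorem 1, we synthesize the input with a continuous generator driven by Gaussian noise. We then correct the noise so that the output of the classifier is constant.

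The timing of the correction matters. Suppose that each pixel were the sign of one Gaussian. Gromov's theorem supplies a correction of norm about $\sqrt k$. By acting on the Gaussians nearest to zero, such a correction could flip about $k^{1/3}N^{2/3}$ pixels, far more than $\sqrt{kN}$. We instead make each correction before it is known which noise coordinates will matter.

### 3.1. Causal correction of Gaussian noise

We use the following form of the Borsuk–Ulam theorem [7, Theorem 2.1].

> Let a finite group act smoothly and freely on a compact connected manifold $\mathcal X$, and by linear isometries on a Euclidean space $\mathcal E$ of the same dimension. Suppose that some smooth equivariant map $\mathcal X\to\mathcal E$ has $0$ as a regular value and has exactly one orbit of zeros. Then every continuous equivariant map $\mathcal X\to\mathcal E$ has a zero.

**Lemma 1.** *Let $m>k$, and let $H:(\mathbb R^m)^T\to\mathbb R^k$ be continuous. There is a finite probability space with a filtration $(\mathcal F_t)$, adapted vectors $Z_t\in\mathbb R^m$, and adapted rank-$k$ orthogonal projections $P_t$, such that $H(Z_1,\dots,Z_T)$ is constant and*
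$$
\|Z_t\|^2=m-k,\qquad \mathbb E[Z_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[Z_tZ_t^{\top}+P_t\mid\mathcal F_{t-1}]=I .
$$

*Proof.* Put $r=m-k$. Take the complete binary tree of depth $rT$, which has $K=2^{rT}-1$ sibling pairs. A vertex at depth $(t-1)r+j$, with $1\le j\le r$, has *block* $t$ and *rank* $j$. Let $\mathcal X$ be the set of labelings of the non-root vertices by unit vectors $u_v\in\mathbb R^m$ such that:

- siblings have opposite labels;
- a label of rank $j$ lies in the span of the coordinate vectors $e_1,\dots,e_{k+j}$;
- a label of rank $j$ is orthogonal to the labels of its $j-1$ proper ancestors in the same block.

Those $j-1$ labels are orthonormal and lie in the same span. Given the ancestors, the choices for a sibling pair therefore form a $k$-sphere. So $\mathcal X$ is an iterated $k$-sphere bundle, and hence a compact connected manifold of dimension $kK$.

The automorphism group $\Gamma$ of the rooted tree has order $2^K$ and acts by permuting labels. The action is free, because a nontrivial automorphism swaps the two children of some fixed vertex, and their labels differ. Let $\mathcal E$ be the space of labelings by vectors of $\mathbb R^k$ in which siblings are opposite. It has dimension $kK$, and $\Gamma$ acts on it by isometries.

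Let $f_0:\mathcal X\to\mathcal E$ keep the first $k$ coordinates of every label. This map is smooth and equivariant. By induction on rank, its zeros are the labelings in which every label of rank $j$ is $\pm e_{k+j}$. There are $2^K$ of them, so they form one orbit.

To check regularity, let $(\dot u_v)$ be a tangent vector at a zero that lies in the kernel of $df_0$. Suppose that it vanishes at the proper ancestors of a vertex $v$ of rank $j$. Differentiating the constraints shows that $\dot u_v$ lies in the span of $e_1,\dots,e_{k+j}$ and is orthogonal to $e_{k+1},\dots,e_{k+j}$. Its first $k$ coordinates also vanish, so $\dot u_v=0$. By induction the kernel is trivial, and $0$ is a regular value.

For a labeling and a leaf, let $Z_t$ be the sum of the block-$t$ labels on the path to that leaf. Give the leaf the value $H(Z_1,\dots,Z_T)$. Define $f:\mathcal X\to\mathcal E$ by assigning to each vertex the sum of the leaf values below it, minus the corresponding sum for its sibling. This map is continuous and equivariant, so it has a zero. At that zero, the sum below each vertex is half the sum below its parent. All leaves therefore have the same value.

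Fix this labeling and walk down the tree by fair coin flips. Let $\mathcal F_t$ record the first $t$ blocks. The labels visited are martingale differences, and they are orthonormal within each block. The claims follow with $P_t=I-\sum_v u_vu_v^{\top}$, where the sum is over the vertices visited in block $t$. ∎

**Lemma 2 (Causal Gaussian waist).** *Let $H:(\mathbb R^m)^n\to\mathbb R^k$ be bounded and continuous. There are $y\in\mathbb R^k$ and random vectors $\gamma_1,\varepsilon_1,\dots,\gamma_n,\varepsilon_n\in\mathbb R^m$ such that:*

*(a) $\gamma_j$ is standard Gaussian and independent of $(\gamma_i,\varepsilon_i)_{i<j}$;*

*(b) $\mathbb E\|\varepsilon_j\|^2\le k$ for each $j$;*

*(c) $H(\gamma_1-\varepsilon_1,\dots,\gamma_n-\varepsilon_n)=y$ almost surely.*

*Proof.* By adding unused coordinates, we may assume $m>k$. Split $\{1,\dots,nT\}$ into consecutive intervals $J_1,\dots,J_n$ of length $T$. Apply Lemma 1, with $nT$ steps, to $H$ evaluated at the $n$ sums $T^{-1/2}\sum_{t\in J_j}Z_t$. Call the resulting constant $y_T$.

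Take fresh independent standard Gaussian vectors $\xi_t$, and include $\xi_1,\dots,\xi_t$ in $\mathcal F_t$. Put $V_t=Z_t+P_t\xi_t$ and
$$
\gamma_j^{(T)}=T^{-1/2}\sum_{t\in J_j}V_t,\qquad
\varepsilon_j^{(T)}=T^{-1/2}\sum_{t\in J_j}P_t\xi_t .
$$
These vectors satisfy (b) with equality, and (c) with $y_T$ in place of $y$.

Given $\mathcal F_{t-1}$, the vector $V_t$ has mean $0$, covariance $I$, and third absolute moment bounded in terms of $m$. For fixed $\omega\in\mathbb R^m$, Taylor's formula gives
$$
\mathbb E\big[e^{\mathrm i\langle\omega,V_t\rangle/\sqrt T}\mid\mathcal F_{t-1}\big]=1-\frac{\|\omega\|^2}{2T}+O(T^{-3/2}),
$$
with a deterministic error bound. Iterating over $J_j$, we obtain
$$
\mathbb E\big[e^{\mathrm i\langle\omega,\gamma_j^{(T)}\rangle}\mid\mathcal F_{(j-1)T}\big]=e^{-\|\omega\|^2/2}+O(T^{-1/2}). \tag{4}
$$

The second moments and the values $y_T$ are bounded. Along a subsequence, $y_T$ therefore converges and the vectors converge jointly in distribution. In the limit, (4) gives $\mathbb E[\psi\, e^{\mathrm i\langle\omega,\gamma_j\rangle}]=e^{-\|\omega\|^2/2}\,\mathbb E\psi$ for every bounded continuous function $\psi$ of the earlier vectors. This is (a). Fatou's lemma gives (b), and continuity of $H$ gives (c). ∎

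### 3.2. From Gaussian noise to bits

Next, we produce each bit as the sign of a Gaussian whose scales are revealed from coarse to fine.

**Lemma 3.** *Let $H:([-1,1]^m)^L\to\mathbb R^k$ be continuous. There are $y\in\mathbb R^k$ and random vectors $b_l\in\{-1,1\}^m$ and $b_l'\in[-1,1]^m$, for $1\le l\le L$, such that:*

*(a) $b_l$ is uniform and independent of $(b_i,b_i')_{i<l}$;*

*(b) the probabilities $q_{l,v}=\Pr(b'_{l,v}\ne b_{l,v}\mid b_1,\dots,b_l)$ satisfy $\mathbb E\sum_{v=1}^m q_{l,v}^2\le29^2k$ for each $l$;*

*(c) $H(b_1',\dots,b_L')=y$ almost surely.*

*Proof.* We begin with a bound for a standard Gaussian $\xi$. For $s\in\mathbb R$, $\sigma>0$ and $r\ge0$,
$$
\Pr(|s+\sigma\xi|\le r)\le\frac{r}{\max(\sigma,|s|)}. \tag{5}
$$
The bound $r/\sigma$ follows from the maximum of the density. The bound $r/|s|$ is trivial for $r\ge|s|$. For $|s|/2\le r<|s|$, the interval lies on one side of the mean, so its probability is at most $1/2$. For $r<|s|/2$, the density on the interval is at most $2/(\sqrt{2\pi e}\,|s|)<1/(2|s|)$. This proves (5).

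*Construction.* Let $n$ be large. Put $\sigma_j=16^{-j}$ and $c_j=(\sigma_{j-1}^2-\sigma_j^2)^{1/2}\le16^{1-j}$, and let clip denote coordinatewise truncation to $[-1,1]$. Compose each argument of $H$ with the continuous map
$$
(z_1,\dots,z_n)\mapsto\operatorname{clip}\Big(\sigma_n^{-1}\sum_{j\le n} c_jz_j\Big).
$$
Apply Lemma 2 to the composition, with the $Ln$ vectors ordered first by $l$ and then by $j$. With fresh independent standard Gaussian vectors $\zeta_l$, define
$$
b_l'=\operatorname{clip}\Big(\sigma_n^{-1}\sum_{j\le n}c_j(\gamma_{l,j}-\varepsilon_{l,j})\Big),\qquad
G_l=\sum_{j\le n}c_j\gamma_{l,j}+\sigma_n\zeta_l,\qquad b_l=\operatorname{sign}G_l .
$$
Each $G_l$ is standard Gaussian and independent of the earlier stages. Thus (a) and (c) hold. To prove (b), fix $l$ and drop it from the notation.

*Splitting an error by scale.* If $b_v'\ne b_v$, then
$$
|G_v|\le\sum_{j\le n}c_j|\varepsilon_{j,v}|+\sigma_n(|\zeta_v|+1).
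$$
Since $\sum_{j=1}^n2^{-j}+2^{-n}=1$, at least one of the following events then occurs:
$$
A_{j,v}=\{|G_v|\le2^jc_j|\varepsilon_{j,v}|\}\quad(1\le j\le n),\qquad
A_{*,v}=\{|G_v|\le8^{-n}(|\zeta_v|+1)\}.
$$
Put $Q^2=\mathbb E\sum_vq_v^2$. By the definition of $q_v$,
$$
Q^2=\mathbb E\sum_vq_v\mathbf 1\{b_v'\ne b_v\}\le\sum_{j=1}^n\mathbb E\sum_vq_v\mathbf 1_{A_{j,v}}+\mathbb E\sum_vq_v\mathbf 1_{A_{*,v}}. \tag{6}
$$
We have $\Pr(A_{*,v})\le\Pr(|G_v|\le 8^{-n}(n+1))+\Pr(|\zeta_v|>n)$, which tends to $0$. By Cauchy–Schwarz, the last term of (6) is at most $0.3\,Q$ once $n$ is large enough in terms of $m$.

*Bounding one scale.* Regard $q_v$ as a function of the bits $b_1,\dots,b_l$. Let $\bar q_v$ be its maximum over the two values of the current bit $b_v$. Then $q_v\le\bar q_v$ and $\mathbb E\bar q_v^2\le2\,\mathbb Eq_v^2$. Moreover, $\bar q_v$ is independent of coordinate $v$ of the Gaussians of the current stage.

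Let $S_{j,v}=\sum_{i\le j}c_i\gamma_{i,v}$ and $W_{j,v}=1/\max(\sigma_j,|S_{j,v}|)$. Condition on the earlier stages, on $(\gamma_i,\varepsilon_i)_{i\le j}$, and on all coordinates other than $v$ of $\gamma_{j+1},\dots,\gamma_n,\zeta$. This determines $\bar q_v$ and $\varepsilon_{j,v}$. By Lemma 2(a), the conditional law of $G_v$ is Gaussian with mean $S_{j,v}$ and variance $\sigma_j^2$. Hence (5) gives
$$
\mathbb E[q_v\mathbf 1_{A_{j,v}}]\le2^jc_j\,\mathbb E\big[|\varepsilon_{j,v}|\,\bar q_vW_{j,v}\big]. \tag{7}
$$

The Gaussian $S_{j,v}$ has variance at least $255/256$, so its density is below $0.4$. Therefore
$$
\mathbb EW_{j,v}^2\le0.4\int_{\mathbb R}\frac{ds}{\max(\sigma_j,|s|)^2}=1.6\cdot16^j .
$$
Also, $W_{j,v}$ is independent of $\bar q_v$. Summing (7) over $v$, and using Cauchy–Schwarz and Lemma 2(b), we get
$$
\mathbb E\sum_vq_v\mathbf 1_{A_{j,v}}\le2^j\,16^{1-j}\sqrt k\,\big(3.2\cdot16^jQ^2\big)^{1/2}=16\sqrt{3.2}\;2^{-j}\sqrt k\,Q .
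$$
Since $16\sqrt{3.2}<28.7$ and $k\ge1$, inequality (6) yields $Q\le29\sqrt k$. ∎

### 3.3. From bits to pixels

A pixel with $2^L$ equally likely values depends on at least $L$ bits. To avoid a loss that grows with $L$, we select its value by a knockout tournament. A correction in an early round is then unlikely to touch a match played by the eventual winner.

*Proof of Theorem 1.* Suppose first that each $X_i$ is uniform on a list of $2^L$ points, with repetitions allowed. Place that list on the leaves of a complete binary tree of depth $L$, using one tree per pixel. *Round* $l$ consists of the nodes at height $l$, so each tree has $2^{L-l}$ nodes in that round. Assign the round-$l$ nodes of all the trees to distinct coordinates of a vector $s_l\in[-1,1]^m$, where $m=N2^{L-1}$. Algorithm 1 defines a continuous generator $g$ with values in $[0,1]^N$.

> **Algorithm 1: Tournament generator**
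>
> **Input:** $s_1,\dots,s_L\in[-1,1]^m$
>
> 1. **for** $l=1,\dots,L$ and each node $v$ of round $l$, with child values $a$ and $a'$, give $v$ the value $\frac{1+s_{l,v}}2\,a+\frac{1-s_{l,v}}2\,a'$
> 2. **return** the vector $g(s)$ of the $N$ root values

Apply Lemma 3 to $H=p\circ g$, and let $p_{\rm d}$ be the resulting value $y$. The bits $b=(b_1,\dots,b_L)$ select a uniform path from root to leaf in each tree, independently across trees. We may therefore take $X=g(b)$. The point $Y=g(b')$ satisfies $p(Y)=p_{\rm d}$ almost surely.

Let $v(i,l)$ be the round-$l$ node on the path that $b$ selects in tree $i$. It is determined by $b_{l+1},\dots,b_L$ and is uniform over $2^{L-l}$ nodes. If $b'$ agrees with $b$ along this path, then $Y_i=X_i$. By Lemma 3(a), conditioning on later bits does not change the probabilities $q_{l,v}$. Hence
$$
\Pr(Y_i\ne X_i\mid b)\le\sum_{l=1}^Lq_{l,v(i,l)} .
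$$
The node $v(i,l)$ is independent of the vector $(q_{l,v})_v$, so
$$
\mathbb E\sum_iq_{l,v(i,l)}^2\le2^{l-L}\,\mathbb E\sum_vq_{l,v}^2\le2^{l-L}\,29^2k .
$$
Apply (1) to the conditional law of $Y$ given $b$. Minkowski's inequality then gives
$$
\big(\mathbb E\rho(X,p_{\rm d})^2\big)^{1/2}\le29\sqrt k\sum_{l=1}^L2^{(l-L)/2}\le29(2+\sqrt2)\sqrt k<100\sqrt k .
$$

Every product distribution on $[0,1]^N$ is a weak limit of distributions of the kind just treated. Pass to a subsequence on which the targets converge in $\Delta^M$. Since $\rho^2$ is nonnegative and jointly lower semicontinuous, the portmanteau theorem gives (2) for the limit.

For (3), recall Talagrand's inequality [5, Theorem 4.1.1]. If $X$ has independent coordinates and $d_T(\cdot,B)$ denotes the convex distance to a closed set $B$, then
$$
\Pr(X\in B)\,\Pr(d_T(X,B)\ge t)\le e^{-t^2/4}.
$$
Take $B=\{\mathbf x:\rho(\mathbf x,p_{\rm d})\le142\sqrt k\}$. This set is closed, and it has probability at least $1/2$ by (2) and Markov's inequality. The triangle inequality for each weighted Hamming distance gives $\rho(\mathbf x,p_{\rm d})\le d_T(\mathbf x,B)+142\sqrt k$. This proves (3). ∎

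The generator only forms convex combinations of pixel values. The same proof therefore applies to color pixels in $[0,1]^3$.

## 4. Results for Specific Distances and Image Models

We first keep the pixels independent and consider the distances used in [1]. The mean square error (MSE) is dominated by $w_i=1/N$. So are the mean Huber and log-cosh losses, and the fraction of changed pixels. For all of them, Theorem 1 gives $\delta_{\rm s}=O(\sqrt{M/N})$. The rate is optimal for MSE, since Theorem 2(i) forces an expected MSE of at least $\sqrt{k/N}/45$.

The structural similarity index (SSIM) [16] is an average over $K$ windows. Each term lies in $[-1,1]$ and equals $1$ on an unchanged window. Hence $1-\mathrm{SSIM}$ is dominated by $w_i=2n_i/K$, where $n_i$ is the number of windows containing pixel $i$. Sliding windows of fixed size again give $\delta_{\rm s}=O(\sqrt{M/N})$.

The weights may also depend on the reference. Suppose that a saliency map, or any other rule, selects a set $A(\mathbf x_{\rm d})$ of $n$ important pixels. The weights $w_i=n^{-1/2}\mathbf 1\{i\in A\}+N^{-1/2}$ have norm at most $2$. For most references, one solution therefore changes $O(\sqrt{MN})$ pixels in total and only $O(\sqrt{Mn})$ important ones. The target does not depend on the rule.

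The same freedom lets us remove the independence assumption. Let $X=\Phi(U)$, where $\Phi$ is measurable and $U=(U_1,U_2,\dots)$ consists of independent finite-valued seeds. A *certificate* for pixel $i$ is a measurable, almost surely finite set $C_i=C_i(U)$ of seed indices such that $\Phi_i(u)=X_i$ for every configuration $u$ that agrees with $U$ on $C_i$. Certificates need not have bounded size.

**Theorem 3.** *For every classifier and every such $X$, there is a PMF $p_{\rm d}$ such that every measurable choice of weights $w=w(X)\ge0$ satisfies*
$$
\mathbb E\,\rho_w(X,p_{\rm d})\le100\sqrt k\,\Big(\mathbb E\sum_{i,i'}w_iw_{i'}\,|C_i\cap C_{i'}|\Big)^{1/2}.
$$

*Proof.* Identify the values of each seed with points of $[0,1]$. Fix $n$, and freeze the seeds beyond the $n$th at arbitrary admissible values. Interpolate piecewise linearly in each remaining seed, extending by constants beyond its extreme values. This gives a continuous map $\Phi^{(n)}:[0,1]^n\to[0,1]^N$.

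Let $E_n$ be the event that all certificates lie in $\{1,\dots,n\}$. On $E_n$, if $u\in[0,1]^n$ agrees with $U$ on $C_i$, then $\Phi_i^{(n)}(u)$ is an average of values that all equal $X_i$.

Apply Theorem 1 to the classifier $p\circ\Phi^{(n)}$ and the reference $(U_1,\dots,U_n)$. We obtain a target $y_n$ and a synthesis cost $\rho^{(n)}$ with $\mathbb E(\rho^{(n)})^2\le100^2k$. Give seed $j$ the weight $a_j=\sum_iw_i\mathbf 1\{j\in C_i\}$, so that
$$
\|a\|^2=\sum_{i,i'}w_iw_{i'}|C_i\cap C_{i'}| .
$$
On $E_n$, choose $u$ in the fiber of $y_n$ whose changed seeds have total weight at most $\|a\|\rho^{(n)}$. The input $\Phi^{(n)}(u)$ has output $y_n$, and it differs from $X$ at pixel $i$ only if a seed in $C_i$ was changed. Thus
$$
\mathbf 1_{E_n}\,\rho_w(X,y_n)\le\|a\|\,\rho^{(n)} .
$$
By Cauchy–Schwarz, the right side has expectation at most $100\sqrt k\,(\mathbb E\|a\|^2)^{1/2}$.

Let $p_{\rm d}$ be a subsequential limit of the targets $y_n$, which do not depend on $w$. Since $\mathbf 1_{E_n}\to1$ almost surely, lower semicontinuity and Fatou's lemma finish the proof. ∎

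We apply this to the classical Markov random field model for binary images.

**Corollary.** *Let $X\in\{0,1\}^N$ be an $N$-pixel window of the zero-field ferromagnetic Ising model on $\mathbb Z^2$, at any inverse temperature $\beta<\beta_c$. Every classifier has a target that can be synthesized exactly by changing at most $C_\beta\sqrt{kN}$ pixels on average, where $C_\beta$ depends only on $\beta$.*

*Proof.* Spinka [17], strengthening van den Berg and Steif [18], proved that this field is a translation-equivariant finitary factor of a finite-valued i.i.d. field, with a coding radius that has stretched-exponential tails. Thus pixel $i$ has as a certificate the square of radius $R_i$ around it. The radii $R_i$ all have the law of a variable $R$ with finite moments of every order.

If two such squares meet, the larger radius is at least $\|i-i'\|_\infty/2$. Therefore
$$
\sum_{i'}\mathbb E|C_i\cap C_{i'}|\le2\sum_{i'\in\mathbb Z^2}\mathbb E\big[(2R+1)^2\,\mathbf 1\{2R\ge\|i-i'\|_\infty\}\big]\le2\,\mathbb E\big[(2R+1)^2(4R+1)^2\big]<\infty .
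$$
Apply Theorem 3 with $w_i=1$. ∎

Some restriction on dependence is necessary. For $\beta>\beta_c$, consider large square windows under the equal mixture of the plus and minus phases. The mean pixel value $\bar x$ concentrates near two distinct numbers. For the two-class classifier $(\bar x,1-\bar x)$, every target then requires $\Omega(N)$ changes on average.

## 5. Conclusion

Every continuous classifier on independent pixels has one output PMF that can be synthesized exactly from most references, at convex distance $O(\sqrt M)$. The order is optimal, and the same target serves all pixel weightings at once. Any defense that reads only the output PMF, including a confidence threshold, gives the same response to all of these synthesized inputs. The resulting $O(\sqrt{M/N})$ distortion extends to dependent data such as Ising images above the critical temperature.

These are existence results and give no efficient algorithm. The constant $100$ has not been optimized, so the bound on the total number of changed pixels is informative only when $N$ is much larger than $10^4M$. The best constant in (2) remains open.
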